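# What Only a Public Vote Can Reveal: Social Influence Makes Utilities Comparable

Claude

*Autonomous unpublished manuscript*

## Abstract

Social Bayesian optimization treats public votes as a cheap, distorted substitute for private ones. We ask whether public votes reveal anything that private votes cannot. They do, once each agent answers with an unknown precision of their own. Neither kind of vote then determines the consensus, but the two together can. The linear map from private to public log-odds has the agents' precisions as its Perron eigenvector. For full-rank utilities, this identifies a common unit of utility exactly when the influence graph has a single closed class. For every such graph and every generalized Gini rule, we define an explicit number $\kappa$ and show that learning the unit costs regret $(\kappa T)^{2/3}$, with bounds that match up to logarithmic factors. For positive influence matrices, we also determine the optimal estimation error of each agent's precision up to a constant. Halving everyone's susceptibility to influence doubles $\kappa$, so weaker influence makes the social-influence-free consensus harder to find.

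## 1 Introduction

A group that maximizes an aggregate of its members' utilities must weigh one member's gain against another's loss. Suppose you are choosing a new office for a team and question its members in private. Ann picks the city centre over the suburb nine times in ten, and Bob picks the suburb six times in ten. Ann may have more at stake, or she may just answer more consistently.

Adachi et al. [2025] proposed *Social Bayesian Optimization* (SBO) for such decisions. SBO combines private votes, driven by the true utilities $u$, with public votes, driven by $v=Au$ for an unknown row-stochastic matrix $A$. Their agents are all equally consistent, so public votes serve only to save cost. We drop that assumption and ask: *do public votes say anything about the consensus that unlimited private votes do not?* Three challenges arise.

**Challenge 1: Unknown Units.** A private vote depends on the product of an agent's precision and utility. Private votes therefore measure each agent on a different scale, and summing these measurements favours the most consistent agents.

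**Challenge 2: Unknown Influence.** Public votes mix the scales, but with unknown weights. A large response to a peer could mean strong influence, or that the peer's utility is recorded on a compressed scale.

**Challenge 3: Costly Comparisons.** Comparisons between good options may say nothing about the scales. The facilitator must then decide how often to put poor options to a vote.

**Our contributions** are the following. **(1) Impossibility.** Either kind of vote alone leads to linear regret. **(2) Identification.** Dual voting identifies the common unit under a necessary and sufficient condition on the graph. On connected domains, the agents' response curves may even be unknown. **(3) Algorithm.** We give a no-regret algorithm that needs no knowledge of the graph or the precisions. **(4) Sharp guarantees.** We prove upper and lower bounds that match, up to logarithms, in their dependence on the horizon, the graph and the aggregation rule.

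## 2 Social Bayesian Optimization with Unknown Units

There are $n\ge2$ agents and a compact, possibly finite, set of options $\mathcal X\subset\mathbb R^d$. The utility profile $u:\mathcal X\to\mathbb R^n$ is continuous. It measures gains over a known status quo $x_0$, so $u(x_0)=0$. The facilitator seeks a consensus

$$x^\star\in\arg\max_{x\in\mathcal X}\mathcal S(x),\qquad \mathcal S(x):=\mathcal A[u(x)].$$

Products, quotients and logarithms of vectors are entrywise, and $W_i$ denotes the $i$-th row of a matrix $W$.

**Assumption 2.1 (Pairwise feedback).** In each round the facilitator chooses a pair $(x,x')$ and calls a private or a public vote. Given the past, the agents vote independently. Agent $i$ prefers $x$ with probability

$$\sigma\big(\beta_i[u_i(x)-u_i(x')]\big)\ \text{ in private},\qquad \sigma\big(\tau\beta_i[v_i(x)-v_i(x')]\big)\ \text{ in public},$$

where $\sigma(z)=1/(1+e^{-z})$. The precisions $\beta_i>0$ and the common factor $\tau>0$ are unknown.

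We fix the overall scale by $\prod_i\beta_i=1$ and call $(u,A,\beta,\tau)$ a *society*. The feedback model of Adachi et al. is the case $\beta=\mathbf 1$, $\tau=1$.

### 2.1 Aggregation Functions

Fix weights $w_1\ge\dots\ge w_n\ge0$ that sum to one. With arrows denoting increasing and decreasing rearrangement, set

$$\mathcal A[z]:=\sum_j w_jz_j^{\uparrow},\qquad \|z\|_w:=\sum_j w_j|z|_j^{\downarrow}.$$

These generalized Gini rules include the utilitarian rule, the egalitarian rule and the geometric weights of SBO. By the rearrangement inequality, $\mathcal A$ is a minimum and $\|\cdot\|_w$ a maximum over permutations. Hence $\|\cdot\|_w$ is a norm, monotone in $|z|$, and

$$\|z\|_1/n\le\|z\|_w\le\|z\|_\infty,\qquad |\mathcal A[z]-\mathcal A[z']|\le\|z-z'\|_w. \tag{1}$$

Non-utilitarian rules need a convention such as $u(x_0)=0$, because adding a constant to $u_i$ changes no vote.

### 2.2 Modelling Social Influence

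The influenced utilities are $v=Au$, where $A$ is row-stochastic with positive diagonal.

**Definition 2.2 (Rooted graph).** $A$ is *rooted* if it has exactly one closed communicating class. Equivalently, some agent influences everyone, possibly indirectly.

This is the condition for consensus in the averaging model of DeGroot [1974]. The entrywise positive matrices of SBO satisfy it. For rooted $A$, put $J:=I-\mathbf 1\mathbf 1^\top/n$ and $W:=\sum_{t\ge0}JA^t$. The series converges because $A^t$ tends geometrically to a matrix with identical rows. It is the unique solution of

$$W(I-A)=J,\qquad W\mathbf 1=0. \tag{2}$$

**Definition 2.3 (Remoteness).** The remoteness of agent $i$ is $r_i:=\|W_i\|_2$, and that of the group is $\kappa:=\|r\|_w$. We also write $r_i':=\|(WA)_i\|_2$.

Thus $r_i$ measures how far agent $i$'s accumulated sources of influence are from those of the average agent. The utilitarian $\kappa$ is the mean remoteness, and the egalitarian $\kappa$ is the largest.

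## 3 Exploiting Social Influence

Let $\Delta(x):=\mathcal S(x^\star)-\mathcal S(x)$. The regret over $T$ rounds is $R_T:=\sum_{t\le T}[\Delta(x_t)+\Delta(x_t')]$.

### 3.1 Impossibility Theorem

Adachi et al. show that no aggregation rule withstands all social influence unless the agents share a best option. The same condition limits private votes.

**Theorem 3.1 (Impossibility with one kind of vote).** *Let the rule be utilitarian.*

*(a) Take any society in which no option maximizes every $u_i$. There are $n$ societies with the same private vote probabilities such that every private-only algorithm has $\mathbb E R_T=\Omega(T)$ on one of them.*

*(b) There are two societies with the same positive $A$ and full-rank utilities such that every public-only algorithm has $\mathbb E R_T=\Omega(T)$ on one of them.*

Appendix B gives the proof. Appendix E.1 also shows that arbitrarily small uncertainty about $\beta$ can force linear private-only regret, for every rooted graph and every Gini rule.

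### 3.2 Dual Voting Identifies the Units

Let $B:=\operatorname{diag}(\beta)$. The vote probabilities determine, and are determined by, the log-odds against the status quo:

$$f(x):=Bu(x),\qquad g(x):=\tau BAu(x)=Mf(x),\qquad M:=\tau BAB^{-1}.$$

Since $A\mathbf 1=\mathbf 1$,

$$M\beta=\tau\beta. \tag{3}$$

To interpret (3), take $\tau=1$. Averaging has no effect on a change that benefits everyone equally, and in a rooted graph it affects every other change. So a comparison on which everybody votes in public as they do in private is worth the same to all agents. The private log-odds of that comparison are proportional to the precisions.

Call two societies *equivalent* if all their vote probabilities agree. Say that $u$ has *full rank* if its values span $\mathbb R^n$, which is the identifiability condition used in SBO.

**Theorem 3.2 (Identification).**

*(a) Let $u$ have full rank. The precision vectors of the equivalent societies are exactly the vectors $\beta b$ with $b>0$, $\prod_i b_i=1$ and $Ab=b$. The society is therefore identified if and only if $A$ is rooted.*

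*(b) Among societies with entrywise positive graphs, and with no rank assumption, $\beta$ is identified if and only if $\mathbf 1\in\operatorname{span}u(\mathcal X)$.*

*(c) Let $\mathcal X$ be connected, $u$ of full rank and $A$ rooted. In both kinds of vote, replace $\sigma(\beta_i\,\cdot)$ by an unknown continuous, strictly increasing curve $\sigma_i:\mathbb R\to(0,1)$. Then $A$ and $\tau$ are identified, and so is $u$ up to one common positive factor.*

The proof is in Appendix B. Under full rank and rootedness, equal precision also becomes testable: it holds exactly when $M$ has constant row sums.

### 3.3 Proposed Algorithm

**Assumption 3.3 (Regular society).** The facilitator knows constants $\Lambda>1$ and $L$, a kernel $k$, and a set $\mathcal X_0\subseteq\mathcal X$ of $K$ options such that:

1. $|u_i(x)|<1$ and $\beta_i,\tau\in(1/\Lambda,\Lambda)$.
2. $A$ is rooted, and $u(\mathcal X_0)$ spans $\mathbb R^n$.
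3. Each $u_i$ has norm below $L$ in the RKHS of $k$. Moreover $k(x,x)\le1$, and $x\mapsto k(x,\cdot)$ is Hölder continuous.

No single comparison need benefit everyone equally, so we use a linear combination of comparisons. The smallest such combination has size

$$H:=\min\Big\{\|\theta\|_1:\sum_{x\in\mathcal X_0}\theta_xu(x)=\mathbf 1\Big\}\ge1.$$

Let $\mathcal M$ be the open set of real matrices that have a simple, strictly dominant, positive eigenvalue with a positive eigenvector. For $M'\in\mathcal M$, write $\beta(M')$ for this eigenvector, normalized to have product one. Write $\kappa(M')$ for the remoteness of the matrix $A'$ in the resulting factorization $M'=\tau'B'A'B'^{-1}$.

**Algorithm 1 (Perron-calibrated SBO).**

1. **Pilot.** For each $x\in\mathcal X_0$, hold $N_0$ votes of each kind on $(x,x_0)$. Collect the private and public empirical log-odds in $\tilde F,\tilde G\in\mathbb R^{n\times K}$.
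2. **Design.** Set $\tilde M=\tilde G\tilde F^+$ and $\tilde\beta=\beta(\tilde M)$. Choose $\theta$ of least $\ell_1$ norm with $\tilde F\theta=\tilde\beta$.
3. **Measurement.** For each $x\in\mathcal X_0$, hold $N_0+\lceil m_u|\theta_x|/\|\theta\|_1\rceil$ fresh private votes on $(x,x_0)$. Do the same in public with $m_v$. Call the new log-odds $\hat F,\hat G$.
4. **Calibration.** Set
$$\hat M=\tilde M+(\hat G\theta-\tilde M\hat F\theta)\,\mathbf 1^\top/(\mathbf 1^\top\tilde\beta).$$
Let $\hat\beta$ be $\beta(\hat M)$ clipped to $[1/\Lambda,\Lambda]^n$.
5. **Optimization.** Maximize $\mathcal A[f(x)/\hat\beta]$ by the elimination routine of Appendix D.

If a quantity in steps 1–4 is undefined, go to step 5 with $\hat\beta=\mathbf 1$. For horizon $T$ we use

$$N_0=\lceil\sqrt T\rceil,\qquad m_u=m_v=\big(\|\theta\|_1\,\kappa(\tilde M)\,T\big)^{2/3}\log^{1/3}(nT).$$

### 3.4 Theoretical Analyses

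The positive constants $c,C$ depend only on $\Lambda$. Constants inside $O(\cdot)$ may depend on the society, but are uniform over regular societies in a neighbourhood of it. The notation $\tilde O$ also hides powers of $\log T$. Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points.

A lower bound *holds near* a society if, for every neighbourhood and all large enough horizons or budgets, every algorithm obeys it on some regular society in that neighbourhood.

**Theorem 3.4 (Regret bound).**

*(a) On every regular society, Algorithm 1 satisfies*

$$\mathbb ER_T\le C\,(H\kappa T)^{2/3}\log^{1/3}(nT)+\tilde O\big(\sqrt{(1+\gamma_T)T}\big).$$

*(b) For every rooted $A$ and every $w$, there is a regular society with graph $A$, finitely many options and $H\le4$, near which*

$$\mathbb ER_T\ge c\,(\kappa T)^{2/3}\log^{-1/3}(2n).$$

*(c) Under the utilitarian rule, take any regular society with two consensus options $x^1,x^2$ such that $h:=(u(x^1)-u(x^2))/n\ne0$. Then $W^\top h\neq0$, and near this society $\mathbb ER_T\ge c\,(\|W^\top h\|_2T)^{2/3}$.*

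*Both lower bounds hold even if the algorithm is given $f$ exactly.*

Appendices D and E give the proofs.

**Interpretation.** With finitely many options, $\gamma_T=O(\log T)$, so (a) and (b) match up to logarithms for every rooted graph and every Gini rule. The exponent $2/3$ has a simple cause. A comparison that benefits everyone equally has a worse side, and the facilitator must keep putting that side to a vote.

**Kernel-specific bounds.** Table 1 inserts the information gain bounds of Srinivas et al. [2010] and Vakili et al. [2021]. Societies satisfying (c) exist for the RBF and Matérn kernels (Appendix E.2). The exponent $2/3$ is therefore optimal for RBF kernels and for Matérn kernels with $\nu\ge d$.

*Table 1: Regret of Algorithm 1.*

| Kernel | $\gamma_T$ | $\mathbb ER_T$ |
|---|---|---|
| Linear | $O(\log T)$ | $\tilde O(T^{2/3})$ |
| RBF | $O(\log^{d+1}T)$ | $\tilde O(T^{2/3})$ |
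| Matérn, $\nu>1/2$ | $\tilde O(T^{d/(2\nu+d)})$ | $\tilde O(T^{2/3}+T^{(\nu+d)/(2\nu+d)})$ |

**Unit identification bound.** The next result separates the roles of the two kinds of vote.

**Theorem 3.5 (Estimating the units).** *Fix a regular society with $\mathcal X=\mathcal X_0$ and an agent $i$. Let the budgets $N_u$ of private rounds and $N_v$ of public rounds grow with $N_u\asymp N_v$, and put*

$$\mathrm{err}_i:=H\left(\frac{r_i}{\sqrt{N_v}}+\frac{r_i'}{\sqrt{N_u}}\right).$$

*(a) For fixed $\delta\in(0,1)$ and large budgets, steps 1–4 achieve $|\log(\hat\beta_i/\beta_i)|\le C\,\mathrm{err}_i\sqrt{\log(4/\delta)}$ with probability at least $1-\delta$, uniformly over a neighbourhood.*

*(b) If $A$ is entrywise positive, then near this society every adaptive procedure has $|\log(\hat\beta_i/\beta_i)|\ge c\,\mathrm{err}_i$ with probability at least $1/4$.*

Appendix C gives the proof. The public coefficient $r_i$ is always positive, while the private coefficient $r_i'$ can vanish.

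## 4 Related Works

**Preferential BO.** Xu et al. [2024], Kayal et al. [2025] and Ben Yahmed et al. [2026] bound the regret of optimizing a single utility from comparisons, with Kayal et al. obtaining $\tilde O(\sqrt{\gamma_TT})$. Interpersonal units do not arise there. Dual voting and the model $v=Au$ are taken from Adachi et al. [2025], whose guarantees assume equal, known precisions. To our knowledge, Theorem 3.4 is the first no-regret guarantee when both the utilities and the unknown precisions differ across agents.

**Heterogeneous noise.** The confounding of scale and taste in logit models is well known [Swait and Louviere, 1993]. Jin et al. [2020] estimate individual precisions when all users share one score vector. Our public votes have that form when $A$ has rank one. Theorem 3.2 shows that any rooted graph suffices once private votes are added.

**Interpersonal comparisons.** Social choice theory usually takes comparability of units as an axiom [Sen, 1970; d'Aspremont and Gevers, 1977]. Caradonna and Raines [2026] characterize when preferences admit a common numeraire, and note that choosing among several requires further criteria. Here behaviour under influence selects the unit. The first step of Theorem 3.2(c), recovering one agent's cardinal utility from stochastic choice, goes back to Debreu [1958].

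**Influenced choice.** Flanigan et al. [2023] show that some voting rules have constant distortion when voters mix their own utility with the true mean utility. They use one ranking per voter. We use repeated stochastic votes, allow any unknown rooted graph, and recover the exact optimum. Chambers et al. [2023, 2025] study the identification of influence from choice data.

**Techniques.** Perron vectors serve as ratio scales in Saaty [1977], and eigenvector derivatives are classical [Meyer and Stewart, 1988]. The distance $\|W_i-W_j\|_2$ is an $\ell_2$ diffusion state distance [Cao et al., 2013], and for symmetric $A$ it is the biharmonic distance [Lipman et al., 2010]. We also use the $\ell_1$ design of Elfving [1952], the elimination scheme of Li and Scarlett [2022], and a truncated form of the log-probability estimator of DeGroot [1959]. The link between costly information and $T^{2/3}$ regret is familiar from partial monitoring [Bartók et al., 2014].

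## 5 Examples

**Strength of influence.** By (2), replacing $A$ with $(1-a)I+aA$, for $0<a\le1$, divides $W$ and $\kappa$ by $a$.

**Common reference opinion.** Let $A=(1-a)I+a\mathbf 1\mu^\top$ for a probability vector $\mu$. Then $W=J/a$, so $\kappa=\sqrt{1-1/n}/a$ and $r_i'=(1-a)r_i$. A single influencer gives the same $\kappa$ as uniform mixing. The influencer–follower matrix of Adachi et al., with rows $(0.9,0.1)$ and $(0.6,0.4)$, has $a=0.7$ and $\kappa\approx1.01$.

**One outsider.** Let $n\ge3$, and let $\mu$ be uniform on agents $2,\dots,n$. Give those agents the row $\mu$, and give agent 1 the row $(1-a)e_1+a\mu$. Summing the series for $W$ gives $r_1\asymp1/a$ and $r_i\asymp1+1/(na)$ for $i\geq2$. Thus $\kappa\asymp1+1/(na)$ for the utilitarian rule, but $\kappa\asymp1/a$ for the egalitarian rule.

**Lattices.** Let $A$ be the lazy random walk on a torus of fixed dimension $D$ and side $l$, so $n=l^D$. All agents are equally remote, and $\kappa^2=\frac1n\sum_{\lambda\ne1}(1-\lambda)^{-2}$, summed over the eigenvalues of $A$. At frequency $j$ we have $1-\lambda\asymp\|j\|^2/l^2$. Hence $\kappa^2\asymp l^{4-D}\sum_{s\le l}s^{D-5}$, which gives Table 2.

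*Table 2: Remoteness of lattice societies.*

| $D$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Order of $\kappa$ | $n^{3/2}$ | $n^{1/2}$ | $n^{1/6}$ | $\sqrt{\log n}$ | $1$ |

## 6 Conclusion and Limitations

When precisions differ, public votes supply the common unit that private votes lack. The cost of learning it is governed by the Gini-weighted remoteness of the influence graph.

The result relies on two modelling assumptions. First, as in SBO, influence averages utilities in the same units in which welfare is measured. Second, going public changes every agent's precision by the same factor. With unrestricted factors $\tau_i$, any $\beta'$ fits the data by taking $\tau_i=(M\beta')_i/\beta_i'$. Small departures $\tau_i=\tau(1+\eta_i)$ bias $\log\beta$ by $W\eta+O(\|\eta\|^2)$, by Lemma A.1.

Our lower-order terms depend on the society, so the rates describe large horizons for a fixed group. The construction for Theorem 3.4(b) uses $n!+1$ options. The factor $H$ is shown to be optimal for estimation only. We have not tried to economize on private votes in step 5.

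# Appendix

## A Preliminaries

We use the following standard facts.

- For stochastic $A$, the dimension of $\ker(I-A)$ is the number of closed classes. If $A$ is rooted with positive diagonal, its eigenvalue $1$ is simple and strictly dominant.
- An entrywise positive matrix lies in $\mathcal M$ and has only one positive eigenvector up to scale (Perron–Frobenius).
- $\mathrm{KL}(\mathrm{Ber}(\sigma(s)),\mathrm{Ber}(\sigma(t)))\le(s-t)^2/8$. The divergence between two adaptive transcripts is the expected sum of the divergences of their rounds. A divergence of at most $1/2$ gives total variation at most $1/2$ (Pinsker).
- For independent uniform signs $\xi_j$, we have $\mathbb E|z^\top\xi|\ge\|z\|_2/\sqrt2$ [Szarek, 1976].

By the second fact, every pair $(f',M')$ with $f'$ continuous, $f'(x_0)=0$ and $M'$ entrywise positive defines a society. Take $(\tau',\beta')$ to be the Perron pair of $M'$, and set $u'=f'/\beta'$ and $A'=\tau'^{-1}B'^{-1}M'B'$. Our perturbed societies are built this way. Their utilities are linear transformations of $u$ close to the identity, so small perturbations preserve regularity.

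**Lemma A.1 (Derivative of the unit).** *The map $\Phi=\log\beta(\cdot)$ is smooth on $\mathcal M$, and $\kappa(\cdot)$ is locally Lipschitz. At $M=\tau BAB^{-1}$,*

$$\Phi(M+E)=\Phi(M)+W\,\frac{E\beta}{\tau\beta}+O(\|E\|^2).$$

*In particular, if $y^\top\mathbf 1=1$, replacing $A$ by $A+zy^\top$ in $M$ changes $\Phi$ by $Wz+O(\|z\|^2)$.*

*Proof.* Simple eigenpairs depend smoothly on the matrix, and so does the unique solution of (2). Differentiate $M\beta=\tau\beta$ in direction $E$, use $\dot\beta=B\dot\Phi$, and multiply by $(\tau B)^{-1}$. This gives

$$(I-A)\dot\Phi=\frac{E\beta}{\tau\beta}-\frac{\dot\tau}{\tau}\mathbf 1.$$

Apply $W$, and use (2) together with $\mathbf 1^\top\dot\Phi=0$. ∎

**Lemma A.2 (Remoteness bounds).** *We have $r_i>0$, $\kappa\ge1/3$ and $\|r'\|_w\le4\kappa$.*

*Proof.* The diagonal of (2) gives $1-1/n\le r_i\|(I-A)e_i\|_2$. Since $\|I-A\|_F^2\le2n$, these column norms have mean at most $\sqrt2$. Jensen's inequality and (1) give

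$$\kappa\ge\frac1n\sum_ir_i\ge\frac{1-1/n}{\sqrt2}\ge\frac13.$$

Finally, $WA=W-J$ implies $r_i'\le r_i+1$, so $\|r'\|_w\le\kappa+1\le4\kappa$. ∎

## B Impossibility and Identification

### B.1 Proof of Theorem 3.1

(a) Put $D_i(x)=\max u_i-u_i(x)$. By compactness, $\sum_iD_i(x)$ is bounded below by a positive constant.

Define society $j$ as follows. Multiply every $u_i$ with $i\ne j$ by a small $\eta>0$, and then multiply all utilities by $s=\eta^{-(n-1)/n}$. Divide each precision by the factor applied to its utility. This preserves $f$ and $\prod_i\beta_i$. The gap function of society $j$ satisfies

$$\Delta_j(x)\ge(s/n)\big(D_j(x)-2n\eta\|u\|_\infty\big).$$

For small $\eta$, the sum $\sum_j\Delta_j(x)$ is therefore bounded below by a positive constant. A private-only algorithm has the same law in all $n$ societies, so its expected regrets sum to $\Omega(T)$.

(b) Take $n=2$, $\beta=\mathbf 1$, $\tau=1$, and let both rows of $A$ be $(2/3,1/3)$. Besides $x_0$, there are two options, with utilities $(1/4,0)$ and $(0,1/2)$. Both have $v=(1/6,1/6)$. Exchanging their labels preserves all public votes and exchanges the consensus. The two gap functions sum to at least $1/8$ at every option. ∎

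### B.2 Proof of Theorem 3.2

(a) An equivalent society has the same $f$ and $g$. By full rank it has the same $M$, and hence the same spectral radius $\tau$. Write its precisions as $\beta b$. Then (3) gives $Ab=b$.

Conversely, let $b>0$ satisfy $Ab=b$. Then $A'=\operatorname{diag}(b)^{-1}A\operatorname{diag}(b)$ is stochastic with positive diagonal, and $(u/b,A',\beta b,\tau)$ has the same $f$ and $g$. Since $\mathbf 1\in\ker(I-A)$, nonconstant positive solutions exist exactly when this kernel has dimension above one. Once $\beta$ is known, $u$ and $A$ follow from $f$ and $M$.

(b) Suppose $\sum_x\theta_xu(x)=\mathbf 1$. Then $\sum_x\theta_xf(x)=\beta$ and $\sum_x\theta_xg(x)=\tau\beta$. The matrix $M'$ of any equivalent society thus satisfies $M'\beta=\tau\beta$. As $M'$ is positive, $\beta'=\beta$.

Otherwise, choose $y$ orthogonal to $u(\mathcal X)$ with $y^\top\mathbf 1=1$. For any $b$ near $\mathbf 1$, let $z=(b-Ab)/(y^\top b)$ and $M'=\tau B(A+zy^\top)B^{-1}$. This matrix is positive, satisfies $M'f=g$, and has Perron vector $\beta b$.

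(c) Let $(u',A',\tau',(\sigma_i'))$ produce the same probabilities. The set $u_i(\mathcal X)$ is an interval of length $l>0$. The increasing function $\varphi=(\sigma_i')^{-1}\circ\sigma_i$ is defined on $[-l,l]$, and

$$u_i'(x)-u_i'(x')=\varphi\big(u_i(x)-u_i(x')\big).$$

So $\varphi$ is odd, and $\varphi(s+t)=\varphi(s)+\varphi(t)$ whenever $s,t\ge0$ and $s+t\le l$. A monotone additive function is linear. Hence $\varphi(s)=s/b_i$ for some $b_i>0$, and $u'=u/b$.

Whenever $\tau|v_i(x)-v_i(x')|\le l$, the public probabilities give

$$\tau'[v_i'(x)-v_i'(x')]=\tau[v_i(x)-v_i(x')]/b_i.$$

Thus $\tau'v_i'-\tau v_i/b_i$ is locally constant. It vanishes at $x_0$, and so everywhere by connectedness. Full rank now yields $\tau'A'=\tau\operatorname{diag}(b)^{-1}A\operatorname{diag}(b)$. Comparing spectral radii gives $\tau'=\tau$, and comparing row sums gives $Ab=b$. Therefore $b$ is constant and $A'=A$. ∎

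## C Calibration

**Lemma C.1 (Calibration error).** *Let $\delta\le1/2$, and suppose $\eta:=\sqrt{\log(nK/\delta)/N_0}$ is below a locally uniform threshold. The sizes $m_u,m_v$ may depend on the pilot. With probability at least $1-\delta$, we have $\|\theta\|_1=H+O(\eta)$, $\kappa(\tilde M)=\kappa+O(\eta)$, and*

$$\Phi(\hat M)-\log\beta=W\zeta^v-WA\zeta^u+O(\eta^2).$$

*Given the pilot, the $2n$ coordinates of $\zeta^u$ and $\zeta^v$ are independent, centred and sub-Gaussian. Their variance proxies are $C\|\theta\|_1^2/m_u$ and $C\|\theta\|_1^2/m_v$ respectively.*

*Proof.* Let $F$ and $G=MF$ be the true log-odds matrices. By Hoeffding's inequality, with probability at least $1-\delta$ all $4nK$ empirical frequencies are within $O(\eta)$ of their means. The same then holds for the log-odds. We work on this event.

Since $F$ has full row rank, $\tilde F^+$ is a bounded right inverse of $\tilde F$. Hence

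$$\tilde M-M=(\tilde G-M\tilde F)\tilde F^+=O(\eta).$$

Lemma A.1 gives $\tilde\beta=\beta+O(\eta)$ and the claim about $\kappa$.

The program defining $H$ has the constraint $F\theta=\beta$. If $\theta^*$ solves it, then $\theta^*+\tilde F^+(\tilde\beta-\tilde F\theta^*)$ is feasible in step 2, so $\|\theta\|_1\le H+O(\eta)$. Exchanging the roles of the two programs gives the reverse inequality.

It follows that $\hat M-M=O(\eta)$ and $\tilde\beta-\hat F\theta=O(\eta)$. By the definition of $\hat M$,

$$(\hat M-M)\tilde\beta=\hat G\theta-M\hat F\theta+(\tilde M-M)(\tilde\beta-\hat F\theta).$$

Therefore

$$\frac{(\hat M-M)\beta}{\tau\beta}=\frac{(\hat G-G)\theta}{\tau\beta}-A\,\frac{(\hat F-F)\theta}{\beta}+O(\eta^2).$$

Let $\hat p_{ix}$ be a private frequency from step 3, and let $p_{ix}$ be its mean. Define

$$\zeta_i^u=\frac1{\beta_i}\sum_x\theta_x\frac{\hat p_{ix}-p_{ix}}{p_{ix}(1-p_{ix})}.$$

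Define $\zeta^v$ in the same way from the public votes, with $\tau\beta_i$ in place of $\beta_i$. Taylor's formula for the logit gives $(\hat F-F)\theta/\beta=\zeta^u+O(\eta^2)$, and likewise for $\zeta^v$. Lemma A.1 then gives the expansion.

Option $x$ receives at least $m_u|\theta_x|/\|\theta\|_1$ private rounds. By Hoeffding's lemma, the variance proxy of $\zeta_i^u$ is at most $C\sum_x|\theta_x|\|\theta\|_1/m_u$. The same argument applies to $\zeta_i^v$. ∎

In particular, for each $i$, with conditional probability at least $1-\delta'$,

$$|(W\zeta^v-WA\zeta^u)_i|\le C\|\theta\|_1\Big(\frac{r_i}{\sqrt{m_v}}+\frac{r_i'}{\sqrt{m_u}}\Big)\sqrt{\log(2/\delta')}. \tag{4}$$

The clipping in step 4 cannot increase the error in any coordinate.

**Proof of Theorem 3.5.** (a) Take $m_u=N_u/2$, $m_v=N_v/2$ and $N_0=\lfloor\min(N_u,N_v)/(6K)\rfloor$. These choices respect the budgets once they are large. Apply Lemma C.1 and (4), each with failure probability $\delta/2$. The remainder is $O(1/N_v)=o(\mathrm{err}_i)$, because $r_i>0$.

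(b) Linear programming duality gives a vector $y$ with $y^\top\mathbf 1=1$ and $|y^\top u(x)|\le1/H$ for all $x$. We build two alternative societies.

*Changing only the public votes.* Take

$$z=\frac{H\,W_i^\top}{\Lambda^2r_i\sqrt{N_v}},\qquad f'=f,\qquad M'=\tau B(A+zy^\top)B^{-1}.$$

Agent $j$'s public log-odds on any pair change by at most $2\Lambda^2|z_j|/H$. The transcript divergence is thus at most $N_v\Lambda^4\|z\|_2^2/(2H^2)=1/2$. By Lemma A.1, $\log\beta_i$ changes by $Hr_i/(\Lambda^2\sqrt{N_v})+O(1/N_v)$.

*Changing only the private votes.* If $r_i'>0$, take

$$z=\frac{H\,(WA)_i^\top}{\Lambda^2r_i'\sqrt{N_u}},\qquad f'=B(I+zy^\top)u,\qquad M'=\tau BA(I+zy^\top)^{-1}B^{-1}.$$

Then $M'f'=g$, and agent $j$'s private log-odds change by at most $2\Lambda|z_j|/H$. The divergence is again at most $1/2$. By Lemma A.1, $\log\beta$ changes by $-WAz+O(1/N_u)$. The leading term has magnitude $Hr_i'/(\Lambda^2\sqrt{N_u})$ in coordinate $i$.

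Both matrices $M'$ are positive for large budgets. One of the alternatives moves $\log\beta_i$ by at least $\mathrm{err}_i/(3\Lambda^2)$ while staying within total variation $1/2$ of the original society. Under one of these two societies, any estimator errs by at least half that amount with probability at least $1/4$. ∎

## D Proof of Theorem 3.4(a)

**Observing log-odds.** Private vote probabilities lie in $[q,1-q]$, where $q=\sigma(-2\Lambda)$. Let $\ell=\lceil q^{-1}\log(T/q)\rceil$. From $\ell$ votes $y_1,\dots,y_\ell\in\{0,1\}$ of one agent on one pair, with mean $p$, form

$$\psi=\sum_{j=1}^{\ell}\frac1j\Big[\prod_{t\le j}y_t-\prod_{t\le j}(1-y_t)\Big].$$

Then $|\psi|\le1+\log\ell$ and $\mathbb E\psi=\sum_{j\le\ell}(p^j-(1-p)^j)/j$. This mean differs from $\log(p/(1-p))$ by at most $(1-q)^\ell/q\le1/T$.

**The elimination routine.** By Hölder continuity, there is a known set $\mathcal Y_1$ of $T^{O(1)}$ options that contains one with $\Delta\le1/T$. Put $\hat{\mathcal S}(x)=\mathcal A[f(x)/\hat\beta]$ and

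$$\omega=2\Lambda L+1+(1+\log\ell)\sqrt{2\log(2n|\mathcal Y_1|T^2)}.$$

In phase $s=1,2,\dots$, set $\epsilon_s=2^{-s}$, choose any anchor $\bar x\in\mathcal Y_s$, and do the following.

1. Estimate $f(\bar x)$ by the empirical log-odds of $\lceil C\log(nT)/\epsilon_s^2\rceil$ private votes on $(\bar x,x_0)$.
2. Repeatedly select the point $x^{(j)}\in\mathcal Y_s$ of largest posterior standard deviation $\mathrm{sd}$, until $\omega\max_{\mathcal Y_s}\mathrm{sd}\le\epsilon_s$. Here $\mathrm{sd}$ uses the kernel $k^+=k+1$, unit noise variance, and the points of this phase only. Hold $\ell$ private votes on each pair $(x^{(j)},\bar x)$. Estimate each $f_i-f_i(\bar x)$ by kernel ridge regression, with unit regularizer, on the resulting values $\psi$.
3. Add the two estimates to obtain $\hat f$. Let $\mathcal Y_{s+1}$ consist of the options in $\mathcal Y_s$ whose score $\mathcal A[\hat f(x)/\hat\beta]$ is within $4\Lambda\epsilon_s$ of the best.

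After the first phase with $\epsilon_s\le\epsilon_*:=(\log(nT)/T)^{1/3}$, compare one survivor with itself until the horizon.

**Accuracy.** By Hoeffding's inequality, step 1 has error at most $\epsilon_s$ in every coordinate, except with probability $T^{-2}$.

The design in step 2 is fixed given the past. Its regression weights $\alpha(x)=(\mathbf K^++I)^{-1}\mathbf k^+(x)$ satisfy

$$\mathrm{sd}(x)^2=\Big\|k^+(x,\cdot)-\sum_j\alpha_j(x)k^+(x^{(j)},\cdot)\Big\|_{k^+}^2+\|\alpha(x)\|_2^2.$$

Since $\|f_i-f_i(\bar x)\|_{k^+}\le2\Lambda L$, the approximation error is at most $2\Lambda L\,\mathrm{sd}(x)$. A completed phase has at most $T$ design points, so the bias of $\psi$ contributes at most $\|\alpha(x)\|_1/T\le\mathrm{sd}(x)$. Hoeffding's inequality bounds the noise by the last term of $\omega$ times $\mathrm{sd}(x)$, for all $i$ and $x$, except with probability $T^{-2}$.

So with probability at least $1-2/T$, every completed phase has all scores within $2\Lambda\epsilon_s$ of $\hat{\mathcal S}$. The maximizer of $\hat{\mathcal S}$ on $\mathcal Y_1$ then always survives, and every option in $\mathcal Y_s$ is within $C\epsilon_s$ of it.

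**Regret of the routine.** We first measure regret with respect to $\hat{\mathcal S}$ on $\mathcal Y_1$. All executions of step 1, together with the final stretch, cost at most

$$C\log(nT)/\epsilon_*^2+CT\epsilon_*\le CT^{2/3}\log^{1/3}(nT).$$

For step 2, use $t\le2\log(1+t)$ on $[0,2]$ and the matrix determinant lemma. The variances at the selected points of one phase sum to at most

$$2\log\det(I+\mathbf K^+)\le\Gamma:=4\gamma_T+2\log(1+T).$$

Each of these variances exceeds $\epsilon_s^2/\omega^2$. Step 2 therefore lasts at most $\min\{T,\ell\omega^2\Gamma/\epsilon_s^2\}$ rounds and costs at most $C\omega\sqrt{\ell\Gamma T}$. Over $O(\log T)$ phases this is $\tilde O(\sqrt{(1+\gamma_T)T})$.

**Adding the calibration.** Apply Lemma C.1 with $\delta=1/T$, and (4) with $\delta'=1/(nT)$. For large $T$, the size $m=m_u=m_v$ is then within a factor of two of $(H\kappa T)^{2/3}\log^{1/3}(nT)$. Steps 1–4 of Algorithm 1 cost at most $Cm+O(\sqrt T)$. By (1) and Lemma A.2,

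$$\sup_x|\hat{\mathcal S}(x)-\mathcal S(x)|\le\Lambda^2\|\log(\hat\beta/\beta)\|_w\le CH\kappa\sqrt{\log(nT)/m}+O\big(\log T/\sqrt T\big).$$

Passing from $\hat{\mathcal S}$ on $\mathcal Y_1$ to $\mathcal S$ on $\mathcal X$ adds at most $4T$ times this quantity, plus $2$. The failure events add $O(1)$ in expectation. Summing these terms and using $H\kappa\ge1/3$ proves the bound. ∎

## E Regret Lower Bounds

### E.1 Proof of Theorem 3.4(b)

**Step 1: A utility vector that is sensitive to the units.** Let $\xi$ be uniform on $\{\pm1\}^n$. For $\chi\in\mathbb R^n$ define

$$\phi_\chi(z)=\max_\pi\sum_j\chi_jz_{\pi(j)},\qquad \Psi(\chi)=\mathbb E\,\phi_\chi(W\xi),$$

where $\pi$ ranges over permutations. Since $\xi$ is symmetric, $\Psi$ is a seminorm.

Let $\iota$ be the indicator vector of $\{j\le n/2\}$. If $z$ has mean zero and median $\mu$, then

$$\phi_{w\iota}(z)+\phi_{w\iota}(-z)=\|(z-\mu\mathbf 1)_+\|_w+\|(z-\mu\mathbf 1)_-\|_w\ge\|z-\mu\mathbf 1\|_w\ge\tfrac12\|z\|_w.$$

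The last step uses $|\mu|\le\|z-\mu\mathbf 1\|_1/n$ and (1). The vector $W\xi$ has mean zero, so Jensen's and Khintchine's inequalities give

$$\Psi(w\iota)\ge\tfrac14\mathbb E\|W\xi\|_w\ge\tfrac14\big\|\,\mathbb E|W\xi|\,\big\|_w\ge\frac{\kappa}{4\sqrt2}.$$

Put $a_j^0=\frac12+\frac j{4n}$ and $a^1=a^0-\iota/4$. Both vectors are strictly increasing, with entries in $(1/4,3/4]$. Since $wa^0-wa^1=w\iota/4$, one of them, which we call $a$, satisfies $\Psi(wa)\ge\kappa/50$. Write $\phi=\phi_{wa}$. This function is convex and 1-Lipschitz for $\|\cdot\|_w$.

**Step 2: The societies.** Let $\mathcal X=\mathcal X_0$ consist of $x_0$ and one option $x_\pi$ for each permutation, with $u_{\pi(j)}(x_\pi)=a_j$. Use the identity kernel and $L=\sqrt{n!}$.

The vector $a$ is nonconstant, with mean $\bar a>1/4$. Its permutations therefore span $\mathbb R^n$, and averaging them gives $H\le1/\bar a<4$. So $(u,A,\mathbf 1,1)$ is regular.

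For small $\epsilon>0$, let society $\xi$ be given by $f=u$ and the positive matrix

$$M_\xi=A+\epsilon(2\cdot\mathbf 1-\xi)\mathbf 1^\top/n.$$

By Lemma A.1, $\log\beta_\xi=-\epsilon W\xi+O(\epsilon^2)$. Dividing by $\beta_\xi$ preserves the order of the entries of each $u(x_\pi)$ when $\epsilon$ is small. Hence

$$\Delta_\xi(x_\pi)=\epsilon\Big[\phi(W\xi)-\sum_jw_ja_j(W\xi)_{\pi(j)}\Big]+O(\epsilon^2),\qquad \Delta_\xi(x_0)\ge\frac15. \tag{5}$$

In particular, $x_0$ is the worst option.

**Step 3: What the votes reveal.** Private votes do not depend on $\xi$. Neither do public votes between two options $x_\pi$, since their utility vectors have equal sums. Call a round *informative* if it compares some $x_\pi$ with $x_0$ in public.

In an informative round, agent $i$'s vote has mean $p+q\xi_i$. Here $p\in[1/4,3/4]$ and $|q|\le\epsilon/4$ depend only on $i$ and the pair. Given $\xi$, draw independent signs $Y_{is}$ with mean $\epsilon\xi_i$. Generate agent $i$'s vote in the $s$-th informative round as a Bernoulli variable with mean $p+(q/\epsilon)Y_{is}$. This reproduces the correct law.

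Fix $N$ with $N\epsilon^2\le c_0/\log(2n)$, where $c_0$ is a small absolute constant. Let $\mathcal G$ be generated by $(Y_{is})_{i\le n,\,s\le N}$ and all the auxiliary randomness of the algorithm and the simulation. Given $\mathcal G$, the $\xi_i$ are independent, with means

$$\bar\xi_i=\tanh\big(\Sigma_i\operatorname{artanh}\epsilon\big),\qquad \Sigma_i=\sum_{s\le N}Y_{is}.$$

Hoeffding's lemma gives $\mathbb Ee^{t\Sigma_i}\le\cosh(tN\epsilon)e^{Nt^2/2}\le e^{Nt^2}$. The $\bar\xi_i$ are independent and symmetric, with $|\bar\xi_i|\le2\epsilon|\Sigma_i|$. Therefore

$$\mathbb Ee^{t\bar\xi_i}=\mathbb E\cosh(t\bar\xi_i)\le e^{4N\epsilon^2t^2}.$$

By a union bound, for small enough $c_0$ the event

$$\mathcal F=\big\{|\bar\xi_i|\le1/2\ \text{ and }\ |(W\bar\xi)_i|\le r_i/400\ \text{ for all }i\big\}$$

has probability at least $1/2$. On $\mathcal F$ we have $\|W\bar\xi\|_w\le\kappa/400$.

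**Step 4: The remaining uncertainty is costly.** On $\mathcal F$, the conditional law of $\xi_i$ is an equal mixture of a uniform sign $\xi_i'$ and a sign with mean $2\bar\xi_i$. In this representation, $\mathbb E[\xi\mid\xi',\mathcal G]=\xi'/2+\bar\xi$. Jensen's inequality gives

$$\mathbb E[\phi(W\xi)\mid\mathcal G]\ge\tfrac12\Psi(wa)-\|W\bar\xi\|_w.$$

By (5), every $\mathcal G$-measurable option $x$ satisfies, on $\mathcal F$,

$$\mathbb E[\Delta_\xi(x)\mid\mathcal G]\ge\epsilon\Big(\frac{\kappa}{100}-2\|W\bar\xi\|_w\Big)-O(\epsilon^2)\ge\frac{\epsilon\kappa}{200}-O(\epsilon^2). \tag{6}$$

Whether the run has more than $N$ informative rounds is determined by $\mathcal G$. If it does, the regret is at least $N/5$. If it does not, the whole run is determined by $\mathcal G$, and (6) applies in every round. Thus

$$\max_\xi\mathbb E_\xi R_T\ge\frac12\min\Big\{\frac N5,\ \frac{T\epsilon\kappa}{200}-O(T\epsilon^2)\Big\}.$$

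Choose $N=\lceil(\kappa T)^{2/3}\log^{-1/3}(2n)\rceil$ and $\epsilon^2=c_0/(N\log(2n))$. Then $\epsilon\to0$ and $T\epsilon^2=O(T^{1/3})$, which proves the bound. ∎

A private-only algorithm has no informative rounds. Taking $N=0$ and any small fixed $\epsilon$ in (6) shows that its regret is linear.

### E.2 Proof of Theorem 3.4(c)

Since $\mathbf 1^\top h=0$, equation (2) gives $h^\top W(I-A)=h^\top$. Hence $\varrho:=\|W^\top h\|_2>0$. Put $z=W^\top h/\varrho$ and $\epsilon=(\varrho T)^{-1/3}$. Keep $f$ fixed, and define two societies by the positive matrices

$$M_\pm=\tau B\big(A+\epsilon(2\cdot\mathbf 1\mp z)\mathbf 1^\top/n\big)B^{-1}.$$

By Lemma A.1, uniformly in $x$,

$$\mathcal S_\pm(x)=\mathcal S(x)\pm\epsilon\,u(x)^\top Wz/n+O(\epsilon^2).$$

Compare with $x^1$ in the first society and with $x^2$ in the second. For every $x$ and all large $T$, this gives

$$\Delta_+(x)+\Delta_-(x)\ge\epsilon\varrho-O(\epsilon^2)\ge\epsilon\varrho/2.$$

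So along every trajectory, $R_T^++R_T^-\ge D$, where $D:=(\varrho T)^{2/3}=\epsilon^{-2}$.

The private votes of the two societies have the same law. Agent $i$'s public log-odds on $(x,x')$ differ by $2\epsilon\tau\beta_iz_i(\mathcal S(x)-\mathcal S(x'))$. Moreover,

$$(\mathcal S(x)-\mathcal S(x'))^2\le4\big(\Delta_+(x)+\Delta_+(x')\big)+O(\epsilon^2).$$

The information gained is therefore bounded by the regret incurred:

$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le2\Lambda^4\epsilon^2\,\mathbb E_+R_T^++O(T\epsilon^4).$$

Suppose $\mathbb E_+R_T^+\le D/(8\Lambda^4)$. Then the divergence is at most $1/2$ for large $T$. By Markov's inequality, the event $\{R_T^+\le D/2\}$ has probability at least $3/4$ under $\mathbb P_+$, and so at least $1/4$ under $\mathbb P_-$. Hence $\mathbb E_-R_T^-\ge D/8$. ∎

**Existence for RBF and Matérn kernels.** Take $\mathcal X=[-1,1]^d$ and $x_0=0$. These RKHSs are invariant under $x\mapsto-x$ and interpolate any finite data. Choose an even function $\mathcal S$ in the RKHS with $\mathcal S(0)=0$ and a positive maximum. The maximum is attained at two distinct points $\pm x^1$. Set $u_i=\mathcal S+\tilde u_i$, where $\sum_i\tilde u_i=0$ and $\tilde u(0)=0$. By interpolation, $\tilde u$ can be chosen so that $u(x^1)\ne u(-x^1)$ and $u$ has full rank on a finite set. Scaling $u$ down gives a regular society satisfying the hypothesis of (c), for any rooted $A$.
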